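# ONE ROUND OF PROBING COSTS log\* k ROUNDS OF TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing model of Hoefer, Schewior, and Schmand. One of several items with independent values must be selected after $k$ tests, each of which compares a value with the $c$-quantile of its current conditional distribution. Ordering all tests at once is known to lose a factor $\Theta(\log k)$. We ask what is lost when tests are ordered in $r$ rounds. For every $r\ge2$ we determine the loss factor up to an additive constant; for median tests it is $\frac12\log^{(r)}k+O(1)$. Beyond $\log^*k$ rounds, the loss converges to a staircase. Between $s\log^*k$ and $(s+1)\log^*k$ rounds, it equals the loss of $s$-round strategies in the standard model with exact probes, whatever the value of $c$. The staircase has infinitely many steps. In particular, coming within a factor $1+\varepsilon$ of the adaptive optimum takes $\Omega(\varepsilon^{-1}\log^*k)$ rounds.

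**Key words.** Stochastic Probing, Testing, Rounds of Adaptivity

**MSC codes.** 68W25, 68W40, 62L15

## 1. Introduction

Many selection processes gather information in small portions. An applicant solves exercises of growing difficulty, or a product passes a series of inspections. Hoefer, Schewior, and Schmand [9] model this by binary *tests*, each of which narrows down the quantile of an item's value. They show that $k$ tests achieve a constant fraction of the value of $k$ exact *probes*. They also find a sharp difference between the two: the adaptivity gap is constant for probes but logarithmic for tests.

Their constant-factor algorithms wait for the result of every test before ordering the next one. In applications, waiting is often expensive, and tests are organized in a few rounds. How many rounds of tests does it take to replace one round of probes?

**Example 1.1.** Let $c=1/2$, and let each item have value 1 with probability $1/k^2$ and value 0 otherwise. To stand out, a valuable item must pass about $\log k$ tests. In one round we can therefore screen about $k/\log k$ items. With two rounds, we first give $\log\log k$ tests to each candidate and continue only with those that pass them all. This screens about $k/\log\log k$ items. With slightly more than $\log^*k$ rounds we reach almost $k/2$.

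Now suppose there are two kinds of items, and the outcome of a first search determines which kind deserves the remaining tests. Running one search after the other doubles the number of rounds. Since most rounds of a search use very few tests, one might hope to overlap the searches. We will see that, in general, this is impossible. ■

### 1.1. Testing in Rounds

There are $n$ items with independent non-negative values of finite mean and known distribution. We write $v_i=Q_i(U_i)$, where $Q_i$ is non-decreasing and the *quantiles* $U_i$ are independent and uniform on $[0,1)$. Fix $c\in(0,1)$ and let $\beta=1-c$.

Each item has a *cell* containing $U_i$, initially $[0,1)$. A test splits the cell into a lower part of relative length $c$ and an upper part of relative length $\beta$. The part containing $U_i$ becomes the new cell, and the test is *positive* if it is the upper one. Thus tests are positive independently with probability $\beta$.

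In a *round*, a strategy assigns a number of further tests to each item and then learns all results. It may randomize, and it never uses more than $k$ tests in total. Finally, it selects an item $I$ and receives $v_I$. Let $T_k^r$ be the optimal expected reward with $r$ rounds, and $T_k$ the optimum without a limit on rounds. The *$r$-round adaptivity gap* is
$$G(k,r)=\sup\, T_k/T_k^r ,$$
where the supremum is over all $n$ and all instances with $T_k>0$.

Logarithms are binary, and $\gamma=\log(1/\beta)$. We set $\log^{(0)}k=k$ and $\log^{(r+1)}k=\max\{1,\log\log^{(r)}k\}$. The least $r$ with $\log^{(r)}k=1$ is $\log^*k$. Implicit constants may depend on $c$.

### 1.2. Probing in Rounds

A probe reveals $v_i$. We may assume it also reveals $U_i$, since $U_i$ can be sampled given $v_i$. A probing strategy receives the largest value it has probed. Let $P_m^s$ be the optimum with $m$ probes in $s$ rounds, and $P_m$ the optimum without a limit on rounds. Define $g_s(m)=\sup P_m/P_m^s$.

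We use three facts:
$$T_k\le P_{k+1},\qquad P^s_{m'}\ge \frac{m'}{m}P^s_m\quad(m'\le m),\qquad P_m\le \frac{\mathrm e}{\mathrm e-1}P_m^1. \tag{1.1}$$
For the first, probe every item that is tested or selected. For the second, execute a uniformly random set of $m'$ of the $m$ steps and answer the others with internal samples. The run is independent of this set, so its maximum is real with probability $m'/m$. The third is due to Asadpour and Nazerzadeh [2].

### 1.3. Contribution and Outline

It is known that $G(k,1)=\Theta(\log k)$ [9]. Our first result (Theorem 3.1) is that, uniformly for all $r\ge 2$,
$$G(k,r)=\frac{c}{\gamma}\log^{(r)}k+O(1).$$
For $r=1$ the formula holds with error $O(\log\log k)$, which identifies the leading constant in the bound of [9]. Hence $\log^*k-O(1)$ rounds are necessary and sufficient for a constant gap.

Our main result (Theorem 4.1) determines that constant. The limit $g_s=\lim_m g_s(m)$ exists, and
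$$G(k,r)\to g_s\qquad\text{if}\qquad s\log^*k+\omega(1)\le r\le (s+1)\log^*k-\omega(1).$$
Thus additional rounds improve the worst case only near integer multiples of $\log^*k$. We also show that $1+\Omega(1/s)\le g_s\le 1+O(\sqrt{\log s/s})$ for $s\ge2$, so there are infinitely many proper steps. For all but countably many $\varepsilon$, the number of rounds needed for gap $1+\varepsilon$ is an integer multiple of $\log^*k$, up to an additive constant (Corollary 4.7).

The reason is a delay. Almost all of the cost of a search is paid at its start, whereas its result arrives $\log^*k-O(1)$ rounds later. We prove that no way of interleaving tests avoids this delay.

*Outline.* Section 2 turns probing strategies into testing strategies. Section 3 treats few rounds, and Section 4 proves the staircase. Section 5 lists open problems.

### 1.4. Related Work

The closest work is [9]. We borrow from it the idea of abandoning an item after a negative test, and the use of two-point distributions for lower bounds. Hoefer and Schewior [8] study tests with freely chosen thresholds. Their algorithm for repeated tests first filters the items and then examines the few survivors closely, as ours does. With free thresholds, however, the filter is a single test.

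Trade-offs involving iterated logarithms are known in pure exploration. Agarwal, Agarwal, Assadi, and Khanna [1] obtain one, up to constant factors, for finding the most biased coins; see also [10, 11]. Their elimination with rapidly growing sample sizes is the model for our schedules. In those trade-offs the benefit of further rounds ends at about $\log^*$. We are not aware of an earlier problem with thresholds at multiples of $\log^*$.

For exact probes, Fu, Li, and Xu [6] and Segev and Singla [12] give approximation schemes based on block-adaptive policies, which go back to [3]. Their work shows that a constant number of blocks is nearly optimal. Our discretization of values and our upper bound on $g_s$ follow this line. Steering a strategy by internal samples is standard in work on adaptivity gaps [4, 7]. Batches of exact inspections have also been studied for Pandora's box [5].

## 2. Simulating Probes by Tests

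Suppose we want to find out in $r$ rounds whether the first $D$ tests of an item are all positive. A *schedule* is a sequence of integers $0=d_0\le d_1\le\dots\le d_r=D$. In round $j$ it raises the number of tests to $d_j$, unless a negative result has been seen. The least expected cost of a schedule is
$$\lambda_r(D)=\min\sum_{j=1}^r(d_j-d_{j-1})\beta^{d_{j-1}}.$$
This is non-decreasing in $D$. Moreover,
$$(1-\beta^D)/c\le\lambda_r(D)\le\lambda_1(D)=D, \tag{2.1}$$
with equality on the left for $r\ge D$. The main result of this section says that, for a suitable $D$, a probe can be simulated at this cost.

**Theorem 2.1.** *Fix $s\ge1$, let $k$ be sufficiently large, and put $\ell=\lceil\log k\rceil$. There is an integer $D=\ell/\gamma+O(\log\ell)$ such that, for every $r\ge1$ and every instance,*
$$T_k^{sr}\ge(1-O(1/\ell))\,P_m^s,\qquad\text{where } m=\lfloor(1-1/\ell)k/\lambda_r(D)\rfloor .$$

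The following estimate is proved in the appendix.

**Lemma 2.2.** *Let $k$ be large and $D=\Theta(\log k)$. Uniformly for $r\ge2$ and $t\ge0$,*
$$\lambda_r(D)=\frac1\gamma\log^{(r)}k+O(1)\qquad\text{and}\qquad \lambda_{\log^*k+t}(D)\le \frac1c+O(\beta^t).$$

Allowing $\lfloor r/s\rfloor$ rounds of tests per round of probes and using (1.1), we obtain:

**Corollary 2.3.** *Fix $s$. If $r-s\log^*k\to\infty$, then $T_k^r\ge(1-o(1))P^s_{\lfloor ck\rfloor}$, uniformly over all instances.*

### 2.1. Levels and Scores

Let $V\ge P_m>0$, $\varepsilon\in(0,1/2]$, and $H=V/\varepsilon$. The *levels* are the numbers $H(1+\varepsilon)^{-j}$ for $0\le j<N$, where $N=O(\varepsilon^{-1}\log(1/\varepsilon))$ is least such that the smallest level is at most $\varepsilon V$. Let $u_i$ be the largest level not exceeding $v_i$, or $0$ if there is none.

Item $i$ is *huge* if $v_i\ge H$. Its *bonus* is the number $b_i=\mathbf E[(v_i-H)^+]$. The *score* of a probed set $S$ is
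$$\max_{i\in S}u_i+\sum_{i\in S}b_i .$$
By backward induction, for any number of rounds the expected score is maximized by a deterministic strategy that looks only at the largest $u_i$ of each round.

**Lemma 2.4.** *Any $m$ items have total bonus at most $2V$. A strategy with at most $m$ probes sees a huge item with probability at most $\varepsilon$, and its expected reward and expected score differ by at most $2\varepsilon V$.*

*Proof.* The probability bound is Markov's inequality. For a fixed set $S$ of at most $m$ items, it gives
$$V\ge\sum_{i\in S}\mathbf E[(v_i-H)^+;\ \text{no other item of $S$ is huge}]\ge(1-\varepsilon)\sum_{i\in S}b_i .$$

Now let $S$ be the set probed by a strategy. We have
$$\max_S v_i\le(1+\varepsilon)\max_S u_i+\varepsilon V+\sum_S(v_i-H)^+ .$$
The event $i\in S$ is independent of $v_i$, and $\mathbf E[\max_S u_i]\le V$. So the expected reward exceeds the expected score by at most $2\varepsilon V$.

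Conversely, $\max_S v_i$ is at least $\max_S u_i$ plus the excess over $H$ of the first huge item, if there is one. The expected excess equals the expected bonus collected up to and including that item. Any further bonus is at most $2V$ and arises with probability at most $\varepsilon$. ∎

### 2.2. The Sieve

We use levels with $V=P_m$ and $\varepsilon=1/\ell$, so $N\le\ell^2$. Let $\pi$ be a score-optimal $s$-round strategy with $m$ probes, of the form just described. Put
$$\kappa=\max\{c,\beta\},\qquad h=\lceil k/\ell^5\rceil,\qquad \eta=1/(k\ell^4).$$
Let $D_0$ be the largest integer with $q:=\beta^{D_0}\ge\ell^6/k$, and set
$$D=D_0+\lceil\log_\kappa(\eta/q)\rceil,\qquad D'=\lceil\log_\kappa\eta\rceil .$$
Then $D=\ell/\gamma+O(\log\ell)$ and $D\le D'=O(\ell)$.

**Algorithm $\mathrm{ALG}_{\mathrm{sieve}}$.** Each batch of items requested by $\pi$ is processed in $r$ rounds.

1. For every level $y$, mark the $h$ items of the batch with the largest $\mathbf{Pr}[u_i\ge y]$, or all items if there are fewer. Give each marked item $D'$ tests in the first round.
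2. Test each unmarked item by an optimal schedule for $\lambda_r(D)$, but abandon it only if one of its first $D_0$ tests is negative.
3. Call an item *resolved* if it is marked or $U_i\ge1-q$. Its final cell then has length at most $\eta$. Call a resolved item *ambiguous* if $u_i$ is not constant on this cell.
4. If some resolved item is ambiguous or has $u_i=H$, select such an item and stop. Otherwise, report to $\pi$ the largest $u_i$ of a resolved item, or $0$ if there is none.

When $\pi$ ends, select a resolved item with the largest $u_i$. If there is none, or if a round would exceed the budget, stop and select any item.

*Proof of Theorem 2.1.* Consider the *ideal run* of $\pi$, in which it sees the true batch maxima. We define three bad events for this run, each of probability at most $\varepsilon^2$.

$\mathcal B_1$ is the event that some probed item is ambiguous. Since $u_i$ is monotone in $U_i$, each item has at most $N$ ambiguous cells. Thus $\mathbf{Pr}[\mathcal B_1]\le kN\eta\le\varepsilon^2$.

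$\mathcal B_2$ is the event that the maximum of some batch is positive and not attained by a resolved item. If an unresolved item has $u_i=y$, then $\mathbf{Pr}[u_i\ge y]\ge q$. The same then holds for the $h$ items marked for $y$, and they all stay below $y$ with probability at most $\mathrm e^{-hq}\le \mathrm e^{-\ell}$. Thus $\mathbf{Pr}[\mathcal B_2]\le sN\mathrm e^{-\ell}\le\varepsilon^2$.

$\mathcal B_3$ is the event that processing all batches takes more than $k-D'$ tests. Marked items take at most $sNhD'=o(\varepsilon k)$ tests. The costs of unmarked items are i.i.d. in $[0,D]$ with mean at most $\lambda_r(D)+Dq$. Hence $m$ of them cost at most $(1-\varepsilon)k+O(\ell^7)$ in expectation. Hoeffding's inequality gives $\mathbf{Pr}[\mathcal B_3]\le\exp(-\Omega(k/\ell^4))\le\varepsilon^2$.

Let $S$ be the set probed in the ideal run. If no bad event occurs, the selected item has $u_I=\max_S u_i$. Therefore
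$$\mathbf E[u_I]\ge \mathbf E[\max\nolimits_S u_i]-3\varepsilon^2H=\mathbf E[\max\nolimits_S u_i]-3\varepsilon V. \tag{2.2}$$

It remains to recover the bonuses. Every unmarked item has $\mathbf{Pr}[v_i\ge H]<q$. Otherwise, the $h$ items marked for $H$ would contain a huge item with probability at least $1-\mathrm e^{-\ell}$, contradicting Lemma 2.4. So huge items are always resolved.

Let $\mathcal A_i$ be the event that the ideal run probes $i$, say in batch $j$, and that

- no other item of the first $j$ batches is huge or ambiguous,
- these other items take at most $k-D'$ tests, and
- $\mathcal B_2$ does not occur in the first $j-1$ batches.

This event is independent of $U_i$. If it occurs and $i$ is huge, the algorithm selects $i$. Moreover, $\mathcal A_i$ holds for all $i\in S$ unless a bad event occurs or $S$ contains a huge item. By Lemma 2.4,
$$\mathbf E[(v_I-H)^+]\ge\sum_i b_i\mathbf{Pr}[\mathcal A_i]\ge\mathbf E\Big[\sum_{i\in S}b_i\Big]-2V(\varepsilon+3\varepsilon^2). \tag{2.3}$$
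Since $v_I\ge u_I+(v_I-H)^+$, adding (2.2) and (2.3) and applying Lemma 2.4 gives $\mathbf E[v_I]\ge P_m^s-O(\varepsilon V)$. Finally, $V\le2P_m^s$ by (1.1). ∎

## 3. Few Rounds

In this section we show that the cost of the best schedule determines the gap up to an additive constant.

**Theorem 3.1.** *Uniformly for all $k\ge4$ and $r\ge2$,*
$$G(k,r)=\frac c\gamma\log^{(r)}k+O(1).$$
*For $r=1$ the same holds with error $O(\log\log k)$. The lower bounds hold for identical distributions.*

Given an integer $D\ge 1$, call item $i$ *deep* if $U_i\ge1-\beta^D$. It is *certified* once it has received $D$ tests and these were all positive. Given the test results, the quantile of an uncertified item is either below $1-\beta^D$ or uniform on $[1-\beta^d,1)$ for some $d<D$. Hence:

> (∗) The conditional quantile of an uncertified item is stochastically dominated by the quantile of a deep item.

The next lemma shows that adapting to other items does not make certification cheaper.

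**Lemma 3.2.** *Condition on the history up to the end of some round, at which item $i$ has had $d<D$ tests, all positive. There is an event $\mathcal E_i$, independent of $U_i$, such that $i$ becomes certified in the next $r$ rounds if and only if $\mathcal E_i$ occurs and $i$ is deep. The expected number of tests on $i$ in these rounds is at least $\lambda_r(D-d)\,\mathbf{Pr}[\mathcal E_i]$.*

*Proof.* Fix the random bits of the strategy and the quantiles of all other items. Consider the run in which every test on $i$ is positive. Let $d_j$ be the number of further tests that $i$ receives in the next $j$ rounds of this run, and let $\mathcal E_i=\{d+d_r\ge D\}$.

The actual run agrees with this one until a negative result on $i$ is seen, which proves the first claim. It also shows that, with probability at least $\beta^{d_{j-1}}$, round $j$ assigns $d_j-d_{j-1}$ tests to $i$. On $\mathcal E_i$, these contributions sum to at least $\lambda_r(D-d)$. ∎

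For $\tau\ge0$, let $a_i(\tau)=\mathbf E[(v_i-\tau)^+]$ and
$$A_\tau(y)=\max\Big\{\sum_i x_ia_i(\tau): x\in[0,1]^n,\ \sum_i x_i\le y\Big\}.$$

**Lemma 3.3.** *Let $h\ge0$ be an integer, and let $a$ be the $(h+1)$-st largest of the $a_i(\tau)$, or $0$ if $n\le h$. Then*
$$T_k^r\le\tau+A_\tau\big(h+k/\lambda_r(D)\big)+\beta^{-D}a .$$

*Proof.* We bound $\mathbf E[(v_I-\tau)^+]$. Each of the $h$ items with the largest $a_i(\tau)$ contributes at most $a_i(\tau)$. By Lemma 3.2 with $d=0$, any other item contributes at most $\mathbf{Pr}[\mathcal E_i]\,a_i(\tau)$ on the event that it is certified, and $\sum_i\mathbf{Pr}[\mathcal E_i]\le k/\lambda_r(D)$. If one of these other items is selected while uncertified, its conditional expected excess is at most $\beta^{-D}a$ by (∗). ∎

*Proof of Theorem 3.1.* Since $G(k,r)\le k+1$ by (1.1), we may assume that $k$ is large.

*Upper bound.* Apply Lemma 3.3 with $r=k$, $h=\lceil k^{2/3}\rceil$, and $\beta^{-D}=\Theta(k^{1/3})$. Then $h+k/\lambda_k(D)=ck+O(k^{2/3})$ and $a\le A_\tau(ck)/h$. As $A_\tau$ is concave,
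$$T_k\le(1+O(k^{-1/3}))\Lambda,\qquad\text{where }\Lambda=\inf_{\tau\ge0}\,(\tau+A_\tau(ck)).$$
The function $\tau+\sum_ix_ia_i(\tau)$ is convex in $\tau$ and linear in $x$. By the minimax theorem, there is one $x\in[0,1]^n$ with $\sum_i x_i\le ck$ for which it is at least $\Lambda$ for all $\tau$. Put $\nu(t)=\sum_ix_i\mathbf{Pr}[v_i>t]$. The choice $\tau=\inf\{t\ge0:\nu(t)\le1\}$ gives
$$\Lambda\le\int_0^\infty\min\{1,\nu(t)\}\,dt .$$

Now take $D$ and $m$ from Theorem 2.1 with $s=1$. By (2.1), $\rho=m/(ck)$ is at most $1$. Form a set $S$ by including each item independently with probability $\rho x_i$. Then
$$\mathbf E[\max\nolimits_S v_i]\ge\int_0^\infty(1-\mathrm e^{-\rho\nu(t)})\,dt\ge(1-\mathrm e^{-\rho})\Lambda .$$
By passing to a random $m$-subset when $|S|>m$, we see that the left side is at most $P_m^1\,\mathbf E[\max\{1,|S|/m\}]$. This is at most $(1+m^{-1/2})P_m^1$, since the mean and variance of $|S|$ are at most $m$. Theorem 2.1 and $1/(1-\mathrm e^{-\rho})\le1+1/\rho$ now yield
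$$T_k/T_k^r\le(1+O(1/\ell))(1+ck/m)=c\lambda_r(D)+O(1),$$
where we used $\lambda_r(D)=O(\ell)$.

*Lower bound.* Take $k$ items, each of value $1$ with probability $p=k^{-2}$ and $0$ otherwise. Theorem 2.1 with $s=1$ and $k$ rounds gives $T_k\ge(1-O(1/\ell))ckp$. Now let $D$ be the largest integer with $\beta^{-D}\le k/\ell^2$. Lemma 3.3 with $\tau=h=0$ gives
$$T_k^r\le pk/\lambda_r(D)+pk/\ell^2=(1+O(1/\ell))\,pk/\lambda_r(D).$$
Hence $G(k,r)\ge c\lambda_r(D)-O(1)$.

In both bounds $D=\ell/\gamma+O(\log\ell)$. The theorem follows from Lemma 2.2 for $r\ge2$ and from $\lambda_1(D)=D$ for $r=1$. ∎

## 4. Many Rounds

We now come to our main result.

**Theorem 4.1.** *For every integer $s\ge1$, the limit $g_s=\lim_{m\to\infty}g_s(m)$ exists. If $r=r(k)$ satisfies*
$$r-s\log^*k\to\infty\qquad\text{and}\qquad(s+1)\log^*k-r\to\infty,$$
*then $G(k,r)\to g_s$.*

The proof needs two converses to Corollary 2.3, one without and one with a limit on rounds. Both simulate tests by probes, after reducing to few types of items.

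### 4.1. Types

Fix $\varepsilon$, let $m$ be large, and take levels with $V=P_m$. Consider the grid $1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, ending at the first point that is at most $m^{-2}$. Round $b_i/V$ and all probabilities $\mathbf{Pr}[u_i\ge y]$, for levels $y$, up to this grid. The resulting vector is the *type* of $i$. There are $(\log m)^{O_\varepsilon(1)}$ types.

Let $b_i'\ge b_i$ be the rounded bonus, and let $u_i'\ge u_i$ be the non-decreasing function of $U_i$ with the rounded probabilities. We write $\tilde P$ for optimal expected scores with respect to $u'$ and $b'$.

**Lemma 4.2.** *If $m$ is large in terms of $\varepsilon$, then $|\tilde P^s_{m'}-P^s_{m'}|=O(\varepsilon V)$ for all $s$ and all $m'\le m$.*

*Proof.* By Lemma 2.4, it suffices to compare rounded and unrounded scores. Rounding can only increase a score.

For the converse, let $B_i$ be an independent Bernoulli variable with mean $1/(1+\varepsilon)$. Then $\mathbf{Pr}[B_iu_i'\ge y]\le\mathbf{Pr}[u_i\ge y]+m^{-2}$ for every level $y$. So we can couple $u_i$ with a copy of $(u_i',B_i)$ such that $u_i\ge B_iu_i'$, except with probability $N/m^2$.

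Upon seeing $u_i$, sample this copy and feed $u_i'$ to an optimal strategy for the rounded score. The $B_i$ are independent of its run. We thus retain a $1/(1+\varepsilon)$ fraction of its expected maximum, up to an error of $HN/m\le\varepsilon V$. For the bonuses, use $b_i'\le(1+\varepsilon)b_i+V/m^2$. ∎

Scores can be turned back into rewards. For large $Z$, give item $i$ the value $Z$ with probability $b_i'/Z$, the value $0$ with probability $1/Z$, and a value distributed as $u_i'$ otherwise. The first two outcomes have total probability $O(1/Z)$, and they occur for two different items with probability $O(1/Z^2)$. So, as $Z\to\infty$, the expected reward of each of the finitely many deterministic strategies tends to its expected score. We call this instance a *realization* of the scores.

### 4.2. Simulating Tests by Probes

For the rest of the section, $D$ is an integer with $\beta^{-D}=\Theta(k^{1/4})$. An item that has had $d$ tests has *weight* $w_i=\beta^{-\min\{d,D\}}$ if its first $\min\{d,D\}$ tests were positive, and weight $0$ otherwise. Given the history, items are deep independently with probabilities $\beta^Dw_i$.

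**Lemma 4.3.** *Fix a testing strategy and a set $S$ of items. With probability $1-\exp(-k^{\Omega(1)})$, at all times*
$$\sum_{i\in S}(w_i-1)^+\le c\,k_S+k^{0.9},$$
*where $k_S$ is the number of tests made on $S$ so far.*

*Proof.* Expose the tests one by one. A test on an item of $S$ with weight $0<w<\beta^{-D}$ changes the sum by $\beta(w/\beta-1)-(w-1)=c$ in expectation. Other tests do not change it. Hence the sum minus $ck_S$ is a supermartingale with increments $O(k^{1/4})$, and the maximal form of Azuma's inequality applies. ∎

A probing strategy can run a testing strategy on *imaginary* items, answering tests by coin flips. When an imaginary item becomes certified, it issues a *request* to its type for a uniform sample from $[1-\beta^D,1)$. This sample becomes its quantile and determines its further tests. A request is served either by a *real* sample, which is the quantile of a deep probed item of that type not used before, or by a *virtual* sample, which is generated internally.

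The quantiles of deep items are i.i.d. and independent of which items are deep. So the imaginary run has the correct distribution, provided that no decision depends on the quantiles of unused real samples.

**Lemma 4.4.** *Uniformly over all instances, $T_k\le(1+o(1))P_{\lfloor ck\rfloor}$.*

*Proof.* Fix $\varepsilon$ and take levels and types with $m=k$ and $V=P_k$. Let $R$ be the set of items whose type has fewer than $\sqrt k$ members, so $|R|=o(k)$. By Lemma 2.4, items outside $R$ have $b_i'=O(V/\sqrt k)$.

Consider an optimal testing strategy, and let $C$ be the set of items outside $R$ that it certifies. We have $v_I\le(1+\varepsilon)u_I+\varepsilon V+(v_I-H)^+$ and $\mathbf E[u_I]\le T_k\le 2V$. We bound the last term as in Lemma 3.3, using $\mathbf{Pr}[\mathcal E_i]=\beta^{-D}\mathbf{Pr}[i\in C]$ for $i\notin R$. Uncertified items outside $R$ contribute $O(Vk^{-1/4})$. Hence
$$T_k\le\mathbf E\Big[u_I'+\sum_{i\in R}b_i'+\beta^{-D}\sum_{i\in C}b_i'\Big]+O(\varepsilon V). \tag{4.1}$$

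Our probing strategy probes $R$ and answers tests on $R$ truthfully. All other items are imaginary. It serves each request virtually with probability $\varepsilon$. Otherwise, it probes fresh items of the requested type until it finds a deep one. If $I\notin R\cup C$, it makes one final request to the type of $I$.

Suppose first that the budget and the supply of each type outside $R$ are unlimited. A request takes $(1-\varepsilon)\beta^{-D}$ probes in expectation and is real with probability $1-\varepsilon$, independently of the imaginary run. Together with (∗), this shows that the expected rounded score is at least $1-\varepsilon$ times the expectation in (4.1).

We check that the true limits are rarely reached. By Chernoff bounds, for any $y\ge\sqrt k$, a sequence of $\lceil(1+\varepsilon/4)\beta^Dy\rceil$ requests takes at most $(1-\varepsilon/4)y$ probes, except with probability $\exp(-k^{\Omega(1)})$. We apply this twice, with exceptional probabilities of the same order.

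- By Lemma 4.3, there are at most $(c+o(1))\beta^Dk$ requests in total. With $y=ck$, we see that $\lfloor ck\rfloor$ probes suffice, including those on $R$.
- A type with $y\ge\sqrt k$ members receives at most one request more than it has deep imaginary items. The number of these is binomial with mean $\beta^Dy$. So its $y$ members suffice.

The score of the unlimited strategy has second moment at most $k^{O(1)}V^2$. By the Cauchy–Schwarz inequality, stopping when a limit is reached loses only $o(V)$. Lemma 4.2 now gives $T_k\le P_{\lfloor ck\rfloor}+O(\varepsilon V)$. Since $V=O(P_{\lfloor ck\rfloor})$ and $\varepsilon$ was arbitrary, the lemma follows. ∎

### 4.3. The Delay of Tests

Call a sequence of instances, indexed by $k$, *sparse* if there are $O(k)$ items with $O(1)$ distinct distributions, all values are $O(1)$, and each value is non-zero with probability $O(1/k)$. The key step is that, on such instances, an incomplete block of $\log^*k$ rounds is worthless.

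**Proposition 4.5.** *Fix $s\ge1$. If $(s+1)\log^*k-r\to\infty$, then every sparse sequence satisfies*
$$T_k^r\le P^s_{\lfloor ck\rfloor}+o(1).$$

*Proof.* Here the type of an item is its distribution, and type $t$ has $n_t$ members. Put $\mu=\beta^Dk=\Theta(k^{3/4})$. We write $o_P(\mu)$ for a random quantity whose ratio to $\mu$ tends to $0$ in probability.

Divide the rounds into $s+1$ *epochs* of at most $r_0=\max\{2,\lceil r/(s+1)\rceil\}$ rounds each. Since $\log^*k-r_0\to\infty$, we have $\log^{(r_0)}k\to\infty$. By Lemma 2.2,
$$\lambda:=\lambda_{r_0}(\lceil D/2\rceil)\to\infty .$$
Choose an integer $d^*\le D/2$ that tends to infinity so slowly that $\beta^{-d^*}=o(\lambda)$.

Fix a testing strategy. In the first $j$ epochs, let it make $k_t(j)$ tests on type $t$ and certify $X_t(j)$ items of that type. Put $y_t(j)=\min\{n_t,\lfloor ck_t(j)\rfloor\}$. We claim that certifications must be paid for one epoch in advance:
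$$X_t(j+1)\le\beta^Dy_t(j)+o_P(\mu)\qquad(0\le j\le s). \tag{4.2}$$

Type $t$ has $\beta^Dn_t+o_P(\mu)$ deep items in all. So it suffices to prove (4.2) with $ck_t(j)$ in place of $y_t(j)$. Split the items of type $t$ with positive weight at the end of epoch $j$ into two groups.

The first group consists of the items of weight at least $\beta^{-d^*}$, including those already certified. By Lemma 4.3, with high probability their total weight is at most
$$\frac{ck_t(j)+k^{0.9}}{1-\beta^{d^*}}=ck_t(j)+o(k).$$
By Chebyshev's inequality, conditionally on the history, at most $\beta^Dck_t(j)+o_P(\mu)$ of them are deep.

Each item in the second group has had some number $d<d^*$ of tests, all positive. By Lemma 3.2, it is certified in epoch $j+1$ with probability $\beta^{D-d}\mathbf{Pr}[\mathcal E_i]$, and $\sum_i\mathbf{Pr}[\mathcal E_i]\le k/\lambda$. The expected number of these certifications is at most $\beta^{-d^*}\mu/\lambda=o(\mu)$. This proves (4.2).

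Now run the strategy on imaginary items. After epoch $j\le s$, use the $j$-th round of probes to raise the number of probed items of each type $t$ to $y_t(j)$, taking the items in a fixed order. This uses at most $\lfloor ck\rfloor$ probes in total. Serve a request by a real sample if one is available, and by a virtual sample otherwise.

Let $Y_t(j)$ be the number of deep items among the first $y_t(j)$ items of type $t$. Kolmogorov's maximal inequality controls all initial segments simultaneously and gives $Y_t(j)=\beta^Dy_t(j)+o_P(\mu)$. If the last virtual sample of type $t$ is drawn in epoch $j+1$, then all $Y_t(j)$ real samples have been used by then. The number of virtual samples of this type is thus at most $X_t(j+1)-Y_t(j)$. By (4.2), there are $o_P(\mu)$ virtual samples altogether.

Each virtual sample has non-zero value with probability $O(\beta^{-D}/k)=O(1/\mu)$. So, with probability $1-o(1)$, all virtual samples have value $0$. In that case no certified imaginary item is worth more than the largest probed value. By (∗), an uncertified item has conditional expected value $O(1/\mu)=o(1)$. Since values are bounded, the proposition follows. ∎

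It remains to show that sparse instances are as hard as any others.

*Proof of Theorem 4.1.* Corollary 2.3 and Lemma 4.4 give
$$G(k,r)\le(1+o(1))\,g_s(\lfloor ck\rfloor). \tag{4.3}$$
Let $g=\limsup_m g_s(m)$, which is finite by (1.1). We show that $\liminf_k G(k,r)\ge g$.

Fix a small $\varepsilon>0$. Choose a large $m$ and an instance with $P_m/P_m^s\ge g-\varepsilon$. Round it to types and pass to a realization. By Lemma 4.2 and (1.1), this gives an instance $J$ with
$$P_m(J)/P^s_m(J)\ge g-O(\varepsilon).$$
It has at most $\varepsilon m$ distinct distribution functions $F_t$, each with finite support and $F_t(0)>0$.

Keep $J$ and $m$ fixed, and let $M=\lceil ck/m\rceil$. Form $J_k$ by replacing each item of type $t$ with $M$ independent *fragments* with distribution function $F_t^{1/M}$. The maximum of these fragments has distribution function $F_t$. A fragment is non-zero with probability at most $\ln(1/F_t(0))/M$, so the sequence $(J_k)$ is sparse.

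A probe in $J$ can be imitated by probing $M$ fragments in one round. Hence $P^m_{mM}(J_k)\ge P_m(J)$. Corollary 2.3, with $m$ in place of $s$, and (1.1) give
$$T_k(J_k)\ge(1-o(1))P_m(J).$$

Conversely, fragments of one type are interchangeable, so a strategy for $J_k$ may be assumed to probe them item after item. To imitate it in $J$, probe an item when its first fragment is needed, and sample all its fragments conditionally on their maximum. This preserves the number of rounds, and at most one item per type is used partially. Hence
$$P^s_{mM}(J_k)\le P^s_{m+\lfloor\varepsilon m\rfloor}(J)\le(1+\varepsilon)P_m^s(J).$$
Proposition 4.5 yields $T_k^r(J_k)\le(1+\varepsilon)P_m^s(J)+o(1)$. Letting $k\to\infty$ and then $\varepsilon\to0$, we get $\liminf_k G(k,r)\ge g$.

Together with (4.3), this shows $G(k,r)\to g$. Since $\lfloor ck\rfloor$ takes every positive integer value, (4.3) with $r=\lfloor(s+\frac12)\log^*k\rfloor$ also shows $\liminf_m g_s(m)\ge g$. So the limit $g_s$ exists and equals $g$. ∎

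### 4.4. The Heights of the Steps

By (1.1), $\mathrm e/(\mathrm e-1)\ge g_1\ge g_2\ge\dots$. We show that this sequence approaches $1$ without reaching it.

**Proposition 4.6.** *For all $s\ge1$,*
$$1+\frac1{4\mathrm es}\le g_s\le1+O\Big(\sqrt{\log(s+1)/s}\Big).$$

*Proof.* For the lower bound, it suffices to compare scores and then pass to a realization. Take $m$ *safe* items with bonus $0$, for which $u_i=1$ with probability $1-\mathrm e^{-1/m}$ and $u_i=0$ otherwise. Add $m$ *risky* items with $u_i=0$ and bonus $1/(2m)$. Probing safe items until the first success, and risky items afterwards, has expected score $1-1/(2\mathrm e)+o(1)$.

Consider a deterministic $s$-round strategy. Let $my_j$ be the number of safe items it probes in the first $j$ rounds if it sees no success, and let $y=y_s\le1$. Its expected number of safe probes, divided by $m$, is at least
$$\sum_{j=1}^s(y_j-y_{j-1})\mathrm e^{-y_{j-1}}\ge\int_0^y \mathrm e^{-t}\,dt+\sum_{j=1}^s\frac{(y_j-y_{j-1})^2}{2\mathrm e}\ge1-\mathrm e^{-y}+\frac{y^2}{2\mathrm es}.$$
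It sees a success with probability $1-\mathrm e^{-y}$, so its expected score is at most $1-\mathrm e^{-y}/2-y^2/(4\mathrm es)$. This expression is non-decreasing on $[0,1]$, hence at most $1-1/(2\mathrm e)-1/(4\mathrm es)$. The lower bound follows.

For the upper bound, take levels with $V=P_m$. Let $\pi$ be a deterministic score-optimal adaptive strategy whose choices depend only on the probed set and the current maximum level. Put $z=\lceil\varepsilon m/N\rceil$. In each round, list the next $z$ items that $\pi$ would probe if the maximum stayed unchanged, and probe those not yet probed. Then advance $\pi$ through the list until the list ends or the maximum rises.

The maximum rises at most $N$ times. We therefore finish within $N+N/\varepsilon+1=O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds and use at most $(1+\varepsilon)m+N$ probes. We probe every item that $\pi$ probes, so by Lemma 2.4 the expected reward is at least $(1-4\varepsilon)V$. Reducing the budget to $m$ by (1.1) and letting $m\to\infty$ gives $g_s\le1+O(\varepsilon)$ for this number of rounds. ∎

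**Corollary 4.7.** *Fix $\varepsilon\in(0,1/2)$, and let $r_\varepsilon(k)$ be the least $r$ with $G(k,r)\le1+\varepsilon$. For all sufficiently large $k$,*
$$\Omega(\varepsilon^{-1})\log^*k\le r_\varepsilon(k)\le O(\varepsilon^{-2}\log(1/\varepsilon))\log^*k .$$
*If $1+\varepsilon\notin\{g_1,g_2,\dots\}$, then $r_\varepsilon(k)=s\log^*k+O_\varepsilon(1)$, where $s$ is least with $g_s<1+\varepsilon$.*

*Proof.* The first claim follows from Theorem 4.1 and Proposition 4.6, together with Theorem 3.1 for fewer than $\log^*k$ rounds.

For the second, recall that $G(k,r)$ is non-increasing in $r$. If $r_\varepsilon(k)-s\log^*k$ tended to $+\infty$ along a subsequence, Theorem 4.1 would give $g_s\ge1+\varepsilon$. If it tended to $-\infty$, Theorem 4.1 would give $g_{s-1}\le1+\varepsilon$ when $s\ge2$, and Theorem 3.1 would be violated when $s=1$. Each case is a contradiction. ∎

The steps beyond the first require non-identical distributions. For i.i.d. items we have $P_m^1=P_m$, so by Corollary 2.3 and Lemma 4.4, $\log^*k+\omega(1)$ rounds already achieve $(1-o(1))T_k$.

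## 5. Conclusion

With quantile tests, the adaptivity gap first falls as an iterated logarithm of $k$. After that, each further block of $\log^*k$ rounds has the worst-case effect of one more round of exact probes.

Several questions remain open. We do not know the values of the constants $g_s$, or whether $g_s-1=\Theta(1/s)$. Our bounds show that $g_{s+1}<g_s$ for infinitely many $s$, but not for every $s$. It would also be interesting to describe the gap when $r$ is within a constant of $s\log^*k$, where the transitions take place.

## Appendix A. Proof of Lemma 2.2

Splitting off the first round of a schedule gives, for $r\ge2$,
$$\lambda_r(D)=\min_{0\le d\le D}\big(d+\beta^d\lambda_{r-1}(D-d)\big).$$
Let $x=\lambda_{r-1}(D)\ge1$. The choice $d=\min\{D,\lceil(\log x)/\gamma\rceil\}$ shows that $\lambda_r(D)\le(\log x)/\gamma+2$.

For a lower bound, add $d$ tests to the first round of a schedule for $D-d$. This shows $\lambda_{r-1}(D-d)\ge x-d$. Since $d\beta^d=O(1)$,
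$$\lambda_r(D)\ge\min_{d\in\mathbb R}\,(d+\beta^dx)-O(1)=(\log x)/\gamma-O(1).$$
Hence there is a constant $C_0$ with
$$\big|\lambda_r(D)-(\log\lambda_{r-1}(D))/\gamma\big|\le C_0\qquad(r\ge2). \tag{A.1}$$

We prove by induction that $|\lambda_r(D)-(\log^{(r)}k)/\gamma|\le C$ for all $r\ge2$, if the constant $C$ is large enough. For $r=2$ this follows from (A.1) and $\lambda_1(D)=D=\Theta(\log k)$.

Suppose it holds for $r$. Both $\lambda_r(D)$ and $\log^{(r)}k$ are at least $1$, so they are within a factor $K=(1+C)(\gamma+1/\gamma)$ of each other. By (A.1),
$$\big|\lambda_{r+1}(D)-(\log^{(r+1)}k)/\gamma\big|\le C_0+(1+\log K)/\gamma .$$
The right side grows only logarithmically in $C$, so it is at most $C$ for large $C$. This proves the first claim.

In particular, $\lambda_{\log^*k}(D)=O(1)$. Making a single test in each of the first $t$ rounds gives
$$\lambda_{\log^*k+t}(D)\le\sum_{d<t}\beta^d+\beta^t\lambda_{\log^*k}(D)\le\frac1c+O(\beta^t).\qquad∎$$
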